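# Pooled Evaluation Methods for Heavy-Tailed Rare Event Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many evaluations of an unknown function $g$ are needed to estimate $\ell=P(g(\mathbf X)>\gamma)$. The $n$ inputs are independent and positive, with hazard rates at most $\alpha/x$ for some $\alpha>1$. The set $\{g\le\gamma\}$ is closed, decreasing, and contains the simplex spanned by its intercepts on the axes. This covers continuous nondecreasing convex functions and some nonconvex ones.

For $\ell\le cn^{1-\alpha}$ we give an unbiased estimator with relative variance at most 2 that needs only $n^{1-1/\alpha}$ evaluations, because it tests many big jumps at once. No algorithm does better. Importance sampling cannot do as well: if each density is fixed before its sample is drawn, however adaptively, then $n^{\alpha/(\alpha+1)}$ evaluations are needed. A minimum cross-entropy density attains this larger exponent. For $\ell\le cn^{-\alpha}$ we also sample exactly from the zero-variance density with $n^{1-1/\alpha}$ evaluations. Over all $\ell\le1/2$ the optimal exponent for estimation is $\alpha-1$, and it is $\max(1-1/\alpha,\alpha/2-1)$ for convex $g$.

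Upper bounds hold in expectation, up to powers of $\log n$ and an additive term of order $\log\log(1/\ell)$. Lower bounds are for Pareto inputs and the worst case over $g$.

**keywords:** rare events, heavy tails, importance sampling, minimum cross-entropy, group testing, query complexity.

## 1 Introduction

We consider the probability

$$\ell=P_h(g(\mathbf X)>\gamma),$$

where $\mathbf X=(X_1,\dots,X_n)$ has independent heavy-tailed components and joint density $h$. The function $g$ is a black box. One evaluation might mean solving a large optimization problem, so we measure cost by the number of evaluations. Crude simulation needs about $1/\ell$ of them.

An unbiased estimator $Y$ is strongly efficient if $\mathrm{Var}[Y]/\ell^2$ stays bounded as $\ell\to0$. The usual route to efficiency is importance sampling, which draws from another density $f$ and weights each sample by $h/f$.

Many methods exist for heavy tails. For sums there are hazard rate twisting [11] and conditional Monte Carlo [2]. Chen, Blanchet, Rhee and Zwart [6] obtain strong efficiency for a wide class of events of regularly varying random walks, given the number and scale of the big jumps. The closest work on black-box functions is that of Deo and Murthy [7], who prove logarithmic efficiency in fixed dimension. Lower bounds are known for restricted classes of samplers [3]. To our knowledge, the optimal dependence on $n$ has not been determined for Pareto inputs.

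Our starting point is the minimum cross-entropy (MinxEnt) method of Ridder and Rubinstein [15], which takes the density closest to $h$ under moment constraints. For a heavy-tailed sum they constrain the cumulative hazard of the sum and obtain a correlated density, which they sample approximately by a Markov chain. They ask which divergences and constraints lead to densities that are both efficient and quick to sample.

The sum controls much more than its own tail. If $g$ is convex and nondecreasing, the rare event forces a weighted sum of the inputs to cross a level, but the weights are unknown. This raises two questions. How many evaluations does it take to find good constraints? And is finding a density the best use of those evaluations?

The second question has a negative answer. It is cheaper to put many candidate big jumps into one input vector and evaluate $g$ once. If the level is not crossed, monotonicity clears all the candidates together. Table 1 gives the resulting complexities.

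| Method | Range of $\ell$ | Evaluations | Theorems |
|---|---|---|---|
| Best algorithm | $\ell\le c_0n^{1-\alpha}$ | $n^{1-1/\alpha}$ | 1, 3 |
| Best importance sampling scheme (as defined in Section 6) | $\ell\le c_0n^{1-\alpha}$ | $n^{\alpha/(\alpha+1)}$ | 4, 5 |
| Best algorithm | $\ell\le1/2$ | $n^{\alpha-1}$ | 2, 3 |
| Best algorithm, convex $g$ | $\ell\le1/2$ | $n^{\max(1-1/\alpha,\ \alpha/2-1)}$ | 6 |

Table 1. The upper bounds hold under Assumptions 1 and 2 below, up to powers of $\log n$ and an additive $O(\log\log(1/\ell))$. The lower bounds hold for Pareto inputs, up to a constant (up to $n^\epsilon$ in the last row).

Several ingredients are borrowed. Pooled testing is due to Dorfman [8], and its bisection form is used for factor screening in simulation [4]. Monotonicity has been used to save evaluations in reliability analysis [5]. Our exponent $1-1/\alpha$ is analogous to the exponent $1-2/\alpha$ for frequency moments of data streams [10], and the random thresholds in Algorithm 1 resemble precision sampling [1]. We also use inverse binomial sampling [9] and the smallest-index rule of Karp, Luby and Madras [12].

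Section 2 sets up the problem, and Section 3 develops the pooling tools. Section 4 gives the estimator and the exact sampler. Section 5 proves lower bounds for all algorithms, Section 6 treats importance sampling, and Section 7 treats convex functions.

## 2 The black-box problem

Write $\bar H_j(x)=P(X_j>x)$, fix $\alpha>1$, and let $n\ge3$.

**Assumption 1.**

- A. The $X_j$ are independent and positive, and they have densities.
- B. For all $j$, $x>0$ and $t\ge1$,

$$\bar H_j(x/t)\le t^\alpha\bar H_j(x).\tag{1}$$

Condition (1) says that the hazard rates are at most $\alpha/x$. It holds for Pareto distributions with any scales and any indices up to $\alpha$. The distributions are known, and we use their quantiles

$$b_j(u)=\min\{x\ge0:\bar H_j(x)\le u\},\qquad 0<u\le1.$$

Thus $\bar H_j(b_j(u))=u$. We write $\mathbf b(u)$ for the vector of these quantiles.

Let $K=\{\mathbf x\ge0:g(\mathbf x)\le\gamma\}$, so that $\ell=P(\mathbf X\notin K)$. The *intercepts* of $K$ are $r_j=\sup\{s:s\mathbf e_j\in K\}$, possibly infinite. Put $\|\mathbf x\|=\sum_jx_j/r_j$.

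**Assumption 2.** We have $0<\ell\le1/2$, and $K$ is *admissible*, which means:

- A. $K$ is a closed proper subset of $[0,\infty)^n$ with positive intercepts.
- B. If $0\le\mathbf x\le\mathbf y$ and $\mathbf y\in K$, then $\mathbf x\in K$.
- C. If $\mathbf x\ge0$ and $\|\mathbf x\|<1$, then $\mathbf x\in K$.

Condition C holds whenever $K$ is convex. Examples are longest paths, maximum-weight matchings, and covering linear programs with demands $\mathbf x$. It also holds if $g$ is positively homogeneous and $g(\mathbf x)\le\sum_jg(x_j\mathbf e_j)$. A nonconvex example is the optimal makespan of jobs with sizes $x_j$ on parallel machines.

A *query* asks whether a chosen point lies in $K$. Nothing else is known about $K$, not even its intercepts. An algorithm *solves* a class of sets if, for each set in the class, its output lies in $[\ell/2,2\ell]$ with probability at least $3/4$. An unbiased estimator with bounded relative variance and expected cost $N$ yields such an algorithm with $O(N)$ queries, by the inequalities of Chebyshev and Markov.

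Constants depend only on $\alpha$ unless stated otherwise, and $\tilde O$ hides a power of $\log n$. We use the notation

$$\omega=1-1/\alpha,\qquad \Lambda=\log(2+\log(1/\ell)),\qquad p_j=\bar H_j(r_j),\qquad V=\sum_jp_j .$$

Since $K\subset\prod_j[0,r_j]$, we have

$$\max_jp_j\le\ell,\qquad V\le-\log(1-\ell)\le2\ell.\tag{2}$$

Finally, let $c_0=\frac14(\omega/2e)^\alpha$ and $k=\lceil C_1\log n\rceil$. The constant $C_1$ is large. In particular, $k\ge2\alpha$ and $2^{-k}\le(c_0n^{-\alpha})^2$.

**Lemma 1.**

(i) For any $\rho_j\in(0,\infty]$ and any events $F_j$ with $P(F_j)\le u$,

$$\sum_jE[\min(1,X_j/\rho_j);F_j]\le\omega^{-1}(nu)^\omega\Big(\sum_j\bar H_j(\rho_j)\Big)^{1/\alpha}.$$

(ii) Let $Z_j\ge0$ be independent, let $\Psi=\sum_jE\min(1,Z_j)$, and let $t\ge1$. Then

$$P\Big(\sum_jZ_j\ge1,\ \max_jZ_j\le1/t\Big)\le(e\Psi)^t .$$

(iii) If $\ell\le c_0n^{1-\alpha}$, then $P(\mathbf X\notin K,\ kX_j\le r_j\text{ for all }j)\le\ell^2$.

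*Proof.* (i) By (1), the $j$-th term is at most

$$\int_0^\infty\min\big(u,z^{-\alpha}\bar H_j(\rho_j)\big)\,dz=\omega^{-1}u^\omega\bar H_j(\rho_j)^{1/\alpha}.$$

Sum over $j$ and apply Hölder's inequality.

(ii) The variables $tZ_j1\{Z_j\le1/t\}$ lie in $[0,1]$ and have total mean at most $t\Psi$. By the Chernoff bound, their sum reaches $t$ with probability at most $(e\Psi)^t$.

(iii) Take $Z_j=X_j/r_j$ and $\theta=c_0n^{1-\alpha}$. By (i) and (2), $e\Psi\le\frac12(\ell/\theta)^{1/\alpha}$. Since $\mathbf X\notin K$ implies $\sum_jZ_j\ge1$, part (ii) bounds the probability by $2^{-k}(\ell/\theta)^2\le\ell^2$. □

## 3 Pooled evaluations

### 3.1 Bisection

Given a list of vectors, query their componentwise maximum. If it lies in $K$, so does every vector in the list, and we stop. Otherwise, if the list has one vector, report it. If it has more, split it into two halves and recurse. This procedure reports exactly the vectors outside $K$.

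We call nonnegative numbers $\lambda_i$ *loads* of the vectors if every sublist with total load below 1 has its maximum in $K$. By Assumption 2C we may take $\|\mathbf z\|$ as the load of $\mathbf z$, and we do so unless stated otherwise. Loads are used only in the analysis.

**Lemma 2.** Bisection of $\nu$ vectors uses at most $1+2\lceil\log_2\nu\rceil\sum_i\min(1,\lambda_i)$ queries.

*Proof.* Every sublist that is split has $\sum\min(1,\lambda_i)\ge1$. The sublists at one depth are disjoint, and splits occur at no more than $\lceil\log_2\nu\rceil$ depths. Each split causes two more queries. □

### 3.2 Waiting for a success

Consider i.i.d. trials with success probability $\pi>0$. A *run* processes the trials in blocks of sizes $1,2,4,\dots$ and stops after the first block that contains a success. It returns the first success and its index.

**Lemma 3.**

(i) Suppose that a block of size $\nu$ costs at most $1+a\nu\log_2(2\nu)$ queries in expectation. Then a run costs $O\big((1+a/\pi)\log(2/\pi)\big)$ queries in expectation.

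(ii) Let $\tau$ be the sum of the indices from three independent runs. Then $2/(\tau-1)$ has mean $\pi$ and variance at most $\pi^2$.

*Proof.* (i) The block of size $2^i$ is reached with probability $(1-\pi)^{2^i-1}$, independently of its cost. The blocks with $2^i\le2/\pi$ give the stated bound. Beyond them these probabilities decay doubly exponentially.

(ii) From $P(\tau=t)=\binom{t-1}2\pi^3(1-\pi)^{t-3}$ we get $E[2/(\tau-1)]=\pi$ and $E[4/((\tau-1)(\tau-2))]=2\pi^2$. The latter bounds the second moment. □

### 3.3 A pilot run

**Lemma 4.** For every admissible set, a deterministic procedure with $\tilde O(n^\omega)+O(\Lambda)$ queries finds an integer $m\ge0$ and a number $u\in(0,1]$ such that

$$\mathbf b(2^{-m})\in K,\qquad 2^{-m}\le2n^\alpha\max_jp_j,\tag{3}$$

$$b_j(u)\le r_j\ \text{ for all }j,\qquad u<2V.\tag{4}$$

*Proof.* Let $m$ be the largest $i$ with $\mathbf b(2^{-i})\in K$. Such an $i$ satisfies $\ell\le n2^{-i}$, so doubling and binary search find $m$ with $O(\Lambda+\log n)$ queries. Since $\|\mathbf b(2^{-m-1})\|\ge1$, some $j$ has $b_j(2^{-m-1})\ge r_j/n$. Then (1) gives (3).

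Next, for $i=m+1,m+2,\dots$, bisect the $n$ vectors $b_j(2^{-i})\mathbf e_j$. The $j$-th vector lies outside $K$ exactly when $p_j>2^{-i}$. Otherwise (1) gives $b_j(2^{-i})/r_j\le(2^ip_j)^{1/\alpha}$. Hence

$$\sum_j\min\big(1,b_j(2^{-i})/r_j\big)\le\sum_j(2^ip_j)^{1/\alpha}\le n^\omega(2^iV)^{1/\alpha}.\tag{5}$$

Stop at the first $i$ for which a vector is reported or the bisection exceeds $1+2\lceil\log_2n\rceil n^\omega$ queries. Set $u=2^{-(i-1)}$. By (5) and Lemma 2, we cannot stop while $2^{-i}\ge V$. This proves (4). By (3), only $O(\log n)$ values of $i$ are tried. □

## 4 Two strongly efficient algorithms

Besides queries, both algorithms use arithmetic, random numbers and the quantiles $b_j$. Apart from the search for $m$, the expected number of these operations is polynomial in $n$.

### 4.1 Algorithm 1: pooling the big jumps

The algorithm uses a *screen*, which is an admissible set $K'\subset K$ that we can query. We take $K'=K$ except in Section 7. In the algorithm and in Lemma 5, the pilot, the bisections and the quantities $r_j,p_j,V$ refer to the screen.

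Call coordinate $j$ of $\mathbf x$ *big* if $kx_j>r_j$, that is, if $kx_j\mathbf e_j\notin K'$. Write $\ell=\ell_1+\ell_0$, where $\ell_1$ is the probability that $\mathbf X\notin K$ and some coordinate is big.

1. Run the pilot and set $w=\min(1,k^\alpha u)$.
2. A trial picks $J$ uniformly from $\{1,\dots,n\}$ and draws $\mathbf X$ from $h$ conditioned on $X_J>b_J(w)$. It succeeds if $\mathbf X\notin K$ and $J$ is the smallest index of a big coordinate.
3. To process a block, bisect the vectors $kX_J\mathbf e_J$ of all its trials together. For each reported trial, query whether $\mathbf X\in K$, and bisect its vectors $kX_j\mathbf e_j$ with $j<J$.
4. Obtain $\tau$ from three runs.
5. Draw one more sample from $h$. Let $I=1$ if it lies outside $K$ and has no big coordinate, and $I=0$ otherwise. This takes one query and one bisection.
6. Return $Y=2nw/(\tau-1)+I$.

**Lemma 5.** Suppose that $V\le C\ell_1$ for a constant $C$. Then $E[Y]=\ell$ and $\mathrm{Var}[Y]\le\ell_1^2+\ell_0$. The expected number of queries is $\tilde O(n^\omega)+O(\Lambda)$.

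*Proof.* By (1) and (4), $\bar H_j(r_j/k)\le w$. So a big coordinate $j$ always exceeds $b_j(w)$. Each outcome counted in $\ell_1$ is a success for exactly one value of $J$, and therefore $\pi=\ell_1/(nw)$. Lemma 3(ii) gives the mean and the variance.

We turn to the cost. By Lemma 1(i),

$$E\min(1,kX_J/r_J)\le\frac{k(nw)^\omega V^{1/\alpha}}{\omega\,nw}=\frac{\tilde O(n^\omega V)}{nw},$$

because $w\le2k^\alpha V$.

A trial is reported with probability at most $k^\alpha V/(nw)$. Its other coordinates still have their original distributions. Since $V=O(1)$, Lemmas 1(i) and 2 show that bisecting them costs $\tilde O(n^\omega)$ queries in expectation. The same bound holds for step 5.

Thus Lemma 3(i) applies with $a=\tilde O(n^\omega V)/(nw)$, and $a/\pi=\tilde O(n^\omega V/\ell_1)=\tilde O(n^\omega)$. Finally, $1/\pi=\tilde O(n)$, so $\log(2/\pi)=O(\log n)$. □

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 with $K'=K$ is unbiased and uses $\tilde O(n^{1-1/\alpha})+O(\Lambda)$ queries in expectation. If $\ell\le c_0n^{1-\alpha}$, then $\mathrm{Var}[Y]\le2\ell^2$.*

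*Proof.* We have $\ell_1\ge P(X_j>r_j\text{ for some }j)\ge1-e^{-V}\ge V/2$, since $V\le1$. So Lemma 5 applies. Lemma 1(iii) gives $\ell_0\le\ell^2$ in the stated range. □

For a sum of i.i.d. Pareto variables with index $\alpha$, this range corresponds to levels $\gamma\ge Cn$, the usual large deviations scale.

### 4.2 Algorithm 2: generating from the zero-variance density

The zero-variance density $h(\mathbf x)1\{\mathbf x\notin K\}/\ell$ solves the MinxEnt program with constraint $P_f(\mathbf X\notin K)=1$. We sample it by acceptance-rejection with pooled acceptance tests.

1. Run the pilot. Let $B$ be the box $\prod_j[0,b_j(2^{-m})]$, which lies in $K$.
2. A trial draws $\mathbf X$ from $h$ conditioned on $\mathbf X\notin B$. This is done by first drawing the smallest index at which $\mathbf X$ leaves the box. The trial succeeds if $\mathbf X\notin K$.
3. To process a block, discard the trials that lie in $\Delta=\{\mathbf x:\sum_jx_j/b_j(u)<1\}$, and bisect the rest. If $u=1$, take $\Delta$ empty.
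4. Return the first success of a run.

By (4), $\Delta\subset K$. So only trials in which a known weighted sum crosses a level are ever tested.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 returns an exact sample from the zero-variance density. Three runs give an unbiased estimator of $\ell$ with variance at most $\ell^2$. The expected number of queries is*

- *$\tilde O(n^{1-1/\alpha})+O(\Lambda)$ if $\ell\le c_0n^{-\alpha}$;*
- *$\tilde O(n^{\alpha-1})+O(\Lambda)$ for every $\ell\le1/2$.*

*Proof.* Exactness follows from $B\cup\Delta\subset K$. The success probability is $\pi=\ell/P(\mathbf X\notin B)$, and $P(\mathbf X\notin B)=1-(1-2^{-m})^n$ is known. Lemma 3(ii) therefore gives the estimator.

By (2) and (3), $1/\pi\le2n^{\alpha+1}$. By Lemmas 2 and 3, for any load function $\lambda$ a run costs

$$\tilde O\big(1+\ell^{-1}E_h[\min(1,\lambda(\mathbf X));\mathbf X\notin\Delta]\big)\tag{6}$$

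queries in expectation.

First let $\ell\le\theta=c_0n^{-\alpha}$, and take $\lambda(\mathbf x)=\|\mathbf x\|$. Since $u<4\ell$, the variables $Z_j=X_j/b_j(u)$ satisfy $e\Psi\le\frac12(\ell/\theta)^{1/\alpha}$. Put $F_j=\{kX_j>b_j(u)\}$, so that $P(F_j)\le4k^\alpha\ell$. As in Lemma 1(iii), the probability that $\mathbf X\notin\Delta$ and no $F_j$ occurs is at most $\ell^2$. By independence, the expectation in (6) is at most

$$\ell^2+\sum_jE[\min(1,X_j/r_j);F_j]+\sum_jP(F_j)\sum_iE\min(1,X_i/r_i).$$

By Lemma 1(i), this is

$$\ell^2+\tilde O\big((n\ell)^\omega\ell^{1/\alpha}\big)+\tilde O\big(n\ell\cdot n^\omega\ell^{1/\alpha}\big)=\tilde O(n^\omega\ell),$$

because $n\ell^{1/\alpha}\le1$.

Now let $\ell>c_0n^{-\alpha}$. By Hölder's inequality,

$$\lambda(\mathbf x)=n^{\alpha-1}\sum_j\min(1,x_j/r_j)^\alpha$$

is also a load function. By (1),

$$E\min(1,X_j/r_j)^\alpha\le\int_0^1\min(1,p_j/z)\,dz=p_j\log(e/p_j).$$

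Concavity and (2) give $E\lambda(\mathbf X)\le n^{\alpha-1}V\log(en/V)=\tilde O(n^{\alpha-1}\ell)$. Since $\omega\le\alpha-1$, the second bound holds in both cases. □

## 5 Lower bounds for all algorithms

In all lower bounds the inputs are i.i.d. Pareto, with $\bar H(x)=x^{-\alpha}$ for $x\ge1$, and $n$ is sufficiently large.

**Lemma 6.** Let $K_0$ belong to a class of sets, and let $K_T$ be a random set. Suppose that with probability $1-o(1)$, $K_T$ is in the class and $\ell(K_T)\ge5\ell(K_0)$. Suppose also that each fixed query has different answers for $K_0$ and $K_T$ with probability at most $\epsilon$. Then solving the class takes at least $(1/2-o(1))/\epsilon$ queries.

*Proof.* Run an algorithm with $N$ queries on both sets, using the same random numbers. The outputs differ with probability at most $N\epsilon$. Both are correct with probability at least $1/2-o(1)$, and correct outputs must differ. □

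Our main examples are the following norms. Let $S(\mathbf x)=\sum_jx_j$. For $R\ge n^3$, $D\ge1$ and $T\subset\{1,\dots,n\}$, put

$$g_T(\mathbf x)=\max\Big(S(\mathbf x),\ D\max_{j\in T}x_j\Big),\qquad K_T=\{g_T\le R\}.\tag{7}$$

The value $g_T(\mathbf x)$ depends on $T$ only through the indices with $x_j>S(\mathbf x)/D$. We say that the query $\mathbf x$ *touches* these indices. There are fewer than $D$ of them.

If $S(\mathbf X)>R$, then one coordinate exceeds $R/2$ or two coordinates exceed $R/(2n)$. Hence

$$P(S(\mathbf X)>R)\le2^\alpha nR^{-\alpha}+4^\alpha n^{2+2\alpha}R^{-2\alpha}\le C_2nR^{-\alpha},\tag{8}$$

where $C_2=2\cdot4^\alpha$. We always take $D^\alpha=O(n)$. Then $\ell(K_T)=O(n^{2-3\alpha})$, which is below $c_0n^{-\alpha}$.

**Theorem 3.** *For Pareto inputs there is a constant $c>0$ with the following properties.*

*(i) Solving the convex admissible sets with $\ell\le c_0n^{-\alpha}$ takes at least $cn^{1-1/\alpha}$ queries. This remains true if $g$ is a norm and queries return its value.*

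*(ii) Solving all admissible sets with $\ell\le1/2$ takes at least $cn^{\alpha-1}$ queries.*

*Proof.* (i) Take $D^\alpha=5C_2n$, and compare $K_\emptyset$ with $K_{\{J\}}$ for a uniform index $J$. By (8), $\ell(K_{\{J\}})\ge(D/R)^\alpha\ge5\ell(K_\emptyset)$. A query touches $J$ with probability at most $D/n$. Apply Lemma 6.

(ii) Let $\theta$ be the median of $X_1$, and let $\nu(\mathbf x)$ count the coordinates that exceed $\theta$. Put

$$K_0=\{\mathbf x\in[0,\theta n/4]^n:\nu(\mathbf x)\le n/2+n^{2/3}\}.$$

Then $\ell(K_0)\le C_3n^{1-\alpha}$ for a constant $C_3$. Let $d$ be the largest integer with $2^{-d}\ge10C_3n^{1-\alpha}$, and let $T$ be a uniform set of $d$ indices. Obtain $K_T$ from $K_0$ by removing the points with $\nu(\mathbf x)>n/4$ and $x_j>\theta$ for all $j\in T$.

Both sets have all intercepts equal to $\theta n/4$. They are admissible, because $S(\mathbf x)<\theta n/4$ implies $\nu(\mathbf x)<n/4$. Moreover, $\ell(K_T)\ge2^{-d}-e^{-n/8}\ge5\ell(K_0)$, and $\ell(K_T)\to0$. A fixed point of $K_0$ is removed with probability at most $(1/2+n^{-1/3})^d=O(n^{1-\alpha})$. Apply Lemma 6. □

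## 6 MinxEnt and the limits of importance sampling

An *importance sampling scheme* makes $N$ queries in turn. Before query $t$ it chooses a distribution $f_t$ and a weight $w_t\ge0$, using everything it has seen so far. The weights satisfy $\sum_tw_t\le1$. It then draws $\mathbf X^t$ from $f_t$ and queries it. The output is

$$Y=\sum_{t:\,w_t>0}w_t\,1\{\mathbf X^t\notin K\}\frac{h(\mathbf X^t)}{f_t(\mathbf X^t)}.$$

A step with $w_t=0$ is a pilot query and may be made at any point. At the other steps $f_t$ must be a density.

There is no restriction on the form of the densities or on the work spent computing them. The definition includes the cross-entropy method [16], state-dependent schemes with explicit transition rules, and MinxEnt programs with any divergence and any explicit constraints. It excludes methods that evaluate $g$ while generating a sample, such as a Gibbs sampler for a density that involves $g$. It also excludes choosing the weights afterwards. For those methods we claim only Theorem 3.

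Throughout this section $M=n^{\alpha/(\alpha+1)}$, so that $n=M^{1+1/\alpha}$.

**Theorem 4.** *For Pareto inputs, an importance sampling scheme that solves the convex admissible sets with $\ell\le c_0n^{-\alpha}$ needs at least $cn^{\alpha/(\alpha+1)}$ queries, for a constant $c>0$. This remains true if $g$ is a norm and queries return its value.*

*Proof.* Let $\delta=1/100$, and use (7) with $D^\alpha=C_2M/\delta$. Put each index in $T$ independently with probability $1/M$. Write

$$s=R/D,\qquad p=s^{-\alpha},\qquad \kappa=n/M=E|T|.$$

Then $\kappa\to\infty$ and $n^2p\to0$. With probability $1-o(1)$ we have $\ell(K_T)\ge1-(1-p)^{|T|}\ge\kappa p/2$.

Let $O_j$ be the set of points in which only coordinate $j$ exceeds $s$. Let $U$ be the set on which $S>R$ or two coordinates exceed $s$. The complement of $K_T$ lies in $U\cup\bigcup_{j\in T}O_j$. We have $P_h(O_j)\le p$, and by (8),

$$P_h(U)\le\delta\kappa p+n^2p^2\le2\delta\kappa p .$$

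Let $W_t=\{j:P_{f_t}(O_j)>1/(\delta n)\}$ be the indices favoured at step $t$. The $O_j$ are disjoint, so $|W_t|\le\delta n$.

The probability that some $\mathbf X^t$ falls in an $O_j$ with $j\in T\setminus W_t$ is at most $N\kappa/(\delta n)=N/(\delta M)$. Otherwise $Y\le Y'$, where $Y'$ is defined like $Y$ but with the indicators of $U\cup\bigcup_{j\in T\cap W_t}O_j$. Conditioning each term on $T$ and the past gives

$$E[Y']\le2\delta\kappa p+p\,E\sum_tw_t|T\cap W_t| .$$

Reveal whether an index belongs to $T$ when it is first touched. At most $ND$ indices are touched, and the expected number of them in $T$ is at most $ND/M$. Given the whole execution, each untouched index still belongs to $T$ with probability $1/M$. Therefore

$$E\sum_tw_t|T\cap W_t|\le\frac{ND+\delta n}M=\kappa\Big((C_2/\delta)^{1/\alpha}\frac NM+\delta\Big).$$

Suppose that $N\le cM$ with $c$ small. Then $N/(\delta M)\le\delta$ and $E[Y']\le4\delta\kappa p$. By Markov's inequality,

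$$Y<\kappa p/4\le\ell(K_T)/2$$

with probability at least $1-17\delta-o(1)$. So the scheme fails for some $T$. □

A MinxEnt program with a single constraint attains this exponent.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and let $\ell\le c_0n^{1-\alpha}$. With $\tilde O(M)+O(\Lambda)$ queries one can find an explicit set $F$ with the following property. The solution of*

$$\inf_f\Big\{\int f\log\frac fh:\ \int f=1,\ P_f(\mathbf X\in F)\ge\tfrac12\Big\}$$

*gives an importance sampling estimator with second moment $\tilde O(M)\ell^2$.*

*Proof.* Find $m$ as in Lemma 4, and bisect at the levels $i=m+1,m+2,\dots$ as there. This time, continue when vectors are reported. Stop when a bisection exceeds $1+2\lceil\log_2n\rceil M$ queries, or after completing a level with $2^{i-m}\ge2n^{\alpha+1}$. Level $m$ counts as completed, with nothing reported.

By (5), the budget suffices whenever $2^{-i}\ge VM/n$. Together with (3), this shows that the last completed level has $2^{-i}\le2VM/n$.

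Let $u_j$ be the smallest completed value $2^{-i}$ at which $j$ is not reported. Then $b_j(u_j)\le r_j$ and $u_j\le2p_j+2VM/n$. Define

$$F=\{\mathbf x:kx_j>b_j(u_j)\text{ for some }j\}.$$

By (1) and (2), $P_h(F)\le k^\alpha\sum_ju_j\le8k^\alpha M\ell$. By Lemma 1(iii), $P_h(\mathbf X\notin K,\ \mathbf X\notin F)\le\ell^2$.

If $P_h(F)\ge1/2$, the solution is $f=h$. Otherwise it is $h/(2P_h(F))$ on $F$ and $h/(2P_h(F^c))$ off $F$. In both cases the second moment is at most $2P_h(F)\ell+2\ell^2$. □

Averaging $\tilde O(M)$ samples now solves the problem. For $\alpha=2$, say, the best importance sampling scheme needs about $n^{2/3}$ evaluations, whereas Algorithm 1 needs about $n^{1/2}$.

## 7 Convex performance functions

The sets in Theorem 3(ii) are not convex. For convex sets, Algorithm 1 works in a wider range of $\ell$ if the jumps are measured from a typical sample instead of the origin. Put

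$$\beta=\max(1-1/\alpha,\ \alpha/2-1),\qquad\theta_n=n^{-\beta}(\log n)^{-2\beta-2}.$$

**Lemma 7.** Let $K$ be convex and admissible, with $\ell\le\theta_n$. With probability $1-o(1)$ as $n\to\infty$, uniformly in $K$ and in the input distributions, a sample $\mathbf x'$ from $h$ has the following properties. The set $K'=\{\mathbf z\ge0:\mathbf x'+\mathbf z\in K\}$ is admissible, and its intercepts $R_j$ satisfy

$$\sum_j\bar H_j(R_j)\le3\cdot6^\alpha\ell,\qquad P(\mathbf X\notin K,\ kX_j\le R_j\text{ for all }j)\le\ell^2 .$$

The proof is in Appendix A.

**Theorem 6.** *Under Assumption 1, the convex admissible sets with $\ell\le1/2$ can be solved with $\tilde O(n^\beta)+O(\Lambda)$ queries. For Pareto inputs, every $\epsilon>0$ and all sufficiently large $n$, at least $n^{\beta-\epsilon}$ queries are needed.*

*Proof.* For bounded $n$, use Theorem 2. Otherwise take $C/\theta_n$ crude samples, with $C$ large, and return their empirical frequency if it is at least $\theta_n/2$. By Chebyshev's inequality, with probability at least $0.99$ either this returns a correct answer, or it returns nothing and $\ell\le\theta_n$.

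If nothing is returned, draw $\mathbf x'$ and use the screen $K'$ of Lemma 7. With probability $1-o(1)$ it has $\ell_0\le\ell^2$ and $V=O(\ell)=O(\ell_1)$. By Lemma 5, an average of a constant number of copies of Algorithm 1 is then correct with probability at least $0.99$. By Markov's inequality, we can cap the queries after the search for $m$ at $\tilde O(n^\omega)$ and lose only probability $0.01$.

The lower bound follows from Theorem 3(i) and Appendix B. □

The two exponents in $\beta$ coincide at $\alpha=2+\sqrt2$. For $\alpha<4$, the dependence on $n$ is sublinear for every convex problem, whatever its rarity.

## 8 Conclusion and further research

For black-box problems with Pareto inputs and $\ell\le c_0n^{1-\alpha}$, one well-chosen MinxEnt constraint gives an importance sampling scheme with the optimal exponent. Pooled evaluations achieve a smaller exponent, and no algorithm improves on it. A good density has to identify most of the important coordinates, whereas pooling only has to find a few of them at random.

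Our results count evaluations of $g$, and we have not studied practical running times. Assumption 1 excludes lognormal and Weibull tails, and Assumption 2C excludes events that cannot occur through a single large input. It would be interesting to find the optimal exponents for events that need several big jumps, and for dependent inputs. We also leave open whether exact sampling is possible with $\tilde O(n^{1-1/\alpha})$ queries when $c_0n^{-\alpha}<\ell\le c_0n^{1-\alpha}$.

## Appendix A

We prove Lemma 7. Since $K$ is closed, convex and decreasing, a coordinate with infinite intercept does not affect membership. We ignore such coordinates.

For $\mathbf x\in K$ let $r_j(\mathbf x)=\sup\{t:\mathbf x+t\mathbf e_j\in K\}$, and put $r_j(\mathbf x)=0$ outside $K$. Each $r_j(\cdot)$ is concave on $K$. Suppose that all $r_j(\mathbf x)>0$, that $\mathbf y\ge0$, and that $\sigma=\sum_j|y_j-x_j|/r_j(\mathbf x)<1$. Then

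$$r_i(\mathbf y)\ge(1-\sigma)r_i(\mathbf x)\quad\text{for all }i.\tag{9}$$

Indeed, $\mathbf y+(1-\sigma)r_i(\mathbf x)\mathbf e_i$ is dominated by a convex combination of the points $\mathbf x+r_j(\mathbf x)\mathbf e_j$.

If $\ell\le n^{-\alpha}$, Lemma 1(i) shows that $\|\mathbf x'\|<1/2$ with probability $1-o(1)$. Then $r_j/2\le R_j\le r_j$, and the claim follows from (1), (2) and Lemma 1(iii). From now on let $n^{-\alpha}<\ell\le\theta_n$.

**Comparing two samples**

Define

$$d(\mathbf x,\mathbf y)^2=\sum_j(y_j-x_j)^2/r_j(\mathbf x)^2,$$

with $d=\infty$ if some $r_j(\mathbf x)=0$. We use Talagrand's inequality [17]: for a uniform point $\mathbf y$ of $\{0,1\}^n$ and a nonempty set $G\subset\{0,1\}^n$,

$$P(G)\,P\big(\mathrm{dist}(\mathbf y,\mathrm{conv}\,G)>t\big)\le e^{-t^2/4},$$

where the distance is Euclidean. The idea of applying it after symmetrization is due to Panchenko [14].

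**Lemma 8.** For independent samples $\mathbf X,\mathbf X'$, every $i$ and every $s>0$,

$$P\big(d(\mathbf X',\mathbf X)\le s,\ r_i(\mathbf X)<r_i(\mathbf X')/2\big)\le2e^{-1/(32s^2)}.$$

*Proof.* Condition on the unordered pairs $\{X_j,X_j'\}$. Then $\mathbf X$ and $\mathbf X'$ are opposite, uniformly distributed vertices of a box with sides $\delta_j=|X_j-X_j'|$. Let $G$ be the set of vertices $\mathbf z$ with $\sum_j\delta_j^2/r_j(\mathbf z)^2\le s^2$, and put $\epsilon=e^{-1/(32s^2)}$.

We may assume that $P(G)\ge\epsilon$. Let $t$ be the largest number for which $G_t=G\cap\{r_i\ge t\}$ has probability at least $\epsilon$. By Talagrand's inequality, all but a fraction $\epsilon$ of the vertices $\mathbf y$ have a point $\mathbf z\in\mathrm{conv}\,G_t$ with

$$\sum_j(y_j-z_j)^2/\delta_j^2\le1/(4s^2).$$

Since $r_j^{-2}$ is convex and $r_i$ is concave, $\mathbf z$ satisfies the two inequalities that define $G_t$. The Cauchy–Schwarz inequality and (9) give $r_i(\mathbf y)\ge t/2$.

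So the event in the lemma requires that $\mathbf X$ is an exceptional vertex, or that $\mathbf X'\in G$ and $r_i(\mathbf X')>t$. Each case has probability at most $\epsilon$. □

Call $\mathbf x$ and $\mathbf y$ *comparable* if $r_j(\mathbf x)/2\le r_j(\mathbf y)\le2r_j(\mathbf x)$ for all $j$. If $d(\mathbf X',\mathbf X)\le s$ and $r_j(\mathbf X)\ge r_j(\mathbf X')/2$ for all $j$, then $d(\mathbf X,\mathbf X')\le2s$. Apply Lemma 8 in both directions, with $s=c/\sqrt{\log n}$ and $c$ small. This gives

$$P\big(d(\mathbf X',\mathbf X)\le s,\ \text{not comparable}\big)\le4ne^{-1/(128s^2)}\le n^{-3\alpha}.$$

Call $\mathbf x'$ *regular* if this probability, conditioned on $\mathbf X'=\mathbf x'$, is at most $n^{-2\alpha}/2$. A sample is regular with probability at least $1-2n^{-\alpha}$.

**Consequences of one good sample**

Let $V(\mathbf x)=\sum_j\bar H_j(r_j(\mathbf x))$, and define

$$W(\mathbf x)=\max\Big(\frac{V(\mathbf x)}{3\cdot6^\alpha\ell},\ \frac{2d(\mathbf x,\mathbf 0)}s\Big).$$

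Suppose that $\mathbf x'$ is regular and $W(\mathbf x')\le1$. Put

$$R_j=r_j(\mathbf x'),\qquad B=\prod_j[0,R_j/k],\qquad Z_j=\frac{4X_j^2}{s^2R_j^2}.$$

The variables $X_j^2$ satisfy (1) with exponent $\beta+1>1$. So Lemma 1(i) gives

$$\Psi=\sum_jE\min(1,Z_j)=O\big(s^{-2}(n^\beta\ell)^{1/(\beta+1)}\big)=O(1/\log n).$$

On $B$ we have $\max_jZ_j\le1/(3\alpha\log_2n)$, provided that $C_1$ is large. If $\sum_jZ_j<1$, the triangle inequality gives $d(\mathbf x',\mathbf X)\le s$. Lemma 1(ii) and regularity now yield

$$P(\mathbf X\in B,\ \mathbf X\text{ is not comparable to }\mathbf x')\le n^{-3\alpha}+n^{-2\alpha}/2\le\ell^2.\tag{10}$$

Points comparable to $\mathbf x'$ lie in $K$. Thus $\mathbf x'$ has all the properties required in Lemma 7. It remains to show that $W(\mathbf X)\le1$ with probability $1-o(1)$.

We have $P(\mathbf X\notin B)\le k^\alpha V(\mathbf x')=o(1)$. By (10), with probability $1-o(1)$ a sample lies in $B$ and is comparable to $\mathbf x'$. Replacing coordinate $j$ of such a sample by a value above $3R_j$ takes it outside $K$. These outcomes are disjoint for different $j$, so

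$$\ell\ge\tfrac12\sum_j\bar H_j(3R_j)\ge\tfrac12\,3^{-\alpha}V(\mathbf x').$$

Hence every $\mathbf X$ comparable to $\mathbf x'$ has $V(\mathbf X)\le2\cdot6^\alpha\ell$. It also has $d(\mathbf X,\mathbf 0)^2\le s^2\sum_jZ_j$, and $P(\sum_jZ_j\ge1/4)\le4\Psi=o(1)$.

A regular point with $W\le1$ exists whenever $P(W(\mathbf X)\le1)\ge1/2$. We have therefore proved

$$P(W(\mathbf X)\le1)\ge\tfrac12\quad\Longrightarrow\quad P(W(\mathbf X)<1)=1-o(1).\tag{11}$$

**Existence of a good sample**

Fix a large $n$. For $t\ge1$, define $W_t$ from the dilated set $tK$, keeping the number $\ell$ fixed. The proof of (11) used only that the complement of the set has probability at most $\ell$. So (11) holds for every $W_t$.

Let $\mathcal T=\{t\ge1:P(W_t(\mathbf X)\le1)\ge1/2\}$. This set is nonempty, because $W_t(\mathbf x)\to0$ as $t\to\infty$.

A concave function is continuous in the interior of its domain, and the boundary of a convex set has measure zero. So for each $t_0$, the map $t\mapsto W_t(\mathbf X)\in[0,\infty]$ is almost surely continuous at $t_0$. This makes $\mathcal T$ closed. Together with the strict inequality in (11), it also makes $\mathcal T$ open in $[1,\infty)$. Hence $1\in\mathcal T$, and (11) completes the proof of Lemma 7. □

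## Appendix B

We prove the lower bound with exponent $\alpha/2-1$ in Theorem 6. Let $\alpha>2$, and let $\mu$ and $\sigma^2$ be the mean and variance of the Pareto distribution.

Fix $0<a<\alpha/2-1$ and a small $\eta>0$. Choose $\zeta\in(0,1/2)$ with $\alpha/2-1-\alpha\zeta>a$, and put

$$b=n^{1/2-\zeta},\qquad p=\eta^3,\qquad t=\sigma\sqrt{2apn\log n}.$$

Let $\mathcal W$ be the set of $\mathbf w\in[-b,b]^n$ with

$$\sum_jw_j^2\le(1+\eta)\sigma^2n,\qquad\sum_jw_j\le\eta t/p .$$

Let $T$ contain each index independently with probability $p$. Define the convex admissible sets

$$K_0=\{\mathbf x\ge0:\mathbf x\le\mu\mathbf 1+\mathbf w\text{ for some }\mathbf w\in\mathcal W\},\qquad K_T=K_0\cap\Big\{\sum_{j\in T}(x_j-\mu)\le t\Big\}.$$

To bound $\ell(K_0)$, take $w_j=\min(X_j,b)-\mu$. Then $Ew_j\le0$ and $Ew_j^2\le\sigma^2$. Since $bt=o(n)$, Bernstein's inequality for the two constraints gives

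$$\ell(K_0)\le nb^{-\alpha}+e^{-c_\eta n/b^2}+n^{-(1-o(1))a/\eta}\le n^{-a'}$$

for some $a'>a$.

Nagaev's theorem (see [13]) states that, as $m\to\infty$ and uniformly for $x\ge\sigma\sqrt m$,

$$P\Big(\sum_{j\le m}(X_j-\mu)>x\Big)\sim1-\Phi\Big(\frac x{\sigma\sqrt m}\Big)+mx^{-\alpha},$$

where $\Phi$ is the standard normal distribution function. With probability $1-o(1)$ we have $|T|=(1+o(1))pn$. In that case $\ell(K_T)=n^{-a+o(1)}\ge5\ell(K_0)$.

Finally, fix $\mathbf x\in K_0$, with $\mathbf x\le\mu\mathbf 1+\mathbf w$ and $\mathbf w\in\mathcal W$. If $\mathbf x\notin K_T$, then

$$\sum_j(1\{j\in T\}-p)w_j>(1-\eta)t .$$

The terms are independent, centred and bounded by $b$, with total variance at most $p(1+\eta)\sigma^2n$. By Bernstein's inequality, this event has probability at most $n^{-(1-4\eta)a}$ for large $n$.

By Lemma 6, at least $\frac13n^{(1-4\eta)a}$ queries are needed. Taking $\eta$ small and $a$ close to $\alpha/2-1$ proves the bound. □
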